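\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{{\mathcal A}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\J}{{\mathcal J}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\B}{{\mathbb B}^{\tau}_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}

\title{Support matrix machine: how far the rank and the sample size can be reduced}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast solvers for the support matrix machine (SMM) rely on a regression matrix of low rank and on a small number of active support matrices. We determine how small these two quantities can be made at relative accuracy $\eps$, in the worst case over the data, the matrix size, and the loss parameter. Suppose that the $n$ samples have Frobenius norm at most one and that the optimal value is at most $F$. Let $\tau$ be the weight of the nuclear norm and $\Gamma=F/\tau$. For $n\ge6$, $F\ge32$, $\Gamma\ge16$, and $\eps\le1/20$, the necessary and sufficient rank is, up to absolute constants,
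\[
\min\Big\{\Gamma^2,\ \frac{F}{\tau^2\eps}+\min\Big\{\sqrt n,\ (\Gamma/\eps)^{2/3}\log^{1/3}\big(2+n(\eps/\Gamma)^{4/3}\big)\Big\}\Big\}.
\]
The corresponding number of active support matrices of an approximate dual solution is $\min\{n,F/\eps,\Gamma^2/\eps\}$. A single instance forces both bounds, which limits every strategy that sieves samples and feature subspaces simultaneously. The matching upper bounds are existence results. We also construct instances with exponentially large $\tau$ on which sieving samples alone, with exact subproblem solutions, must keep order $\Gamma^4$ samples merely to classify the training set correctly. With subspace reduction, $O(\Gamma^{4/3}\log^{2/3}\Gamma)$ samples suffice for all instances with the same parameters.
\end{abstract}

\section{Introduction}\label{sec:intro}

Images and multichannel signals are naturally stored as matrices, and a linear classifier for such data is cheaper to store and to compute with when its coefficient matrix has low rank. The support matrix machine (SMM) of Luo, Xie, Zhang, and Li \cite{luo} promotes this structure through the nuclear norm. For samples $X_j\in\R^{p\times q}$ with labels $y_j\in\{-1,+1\}$, $j=1,\ldots,n$, it reads
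\begin{equation}\label{eq:smm}
\mathop{\rm minimize}_{(W,b)\in\R^{p\times q}\times\R}\quad
f(W,b):=\frac12\|W\|_\F^2+\tau\|W\|_*+C\sum_{j=1}^n\big(1-y_j(\langle W,X_j\rangle+b)\big)_+,
\end{equation}
where $\tau>0$ and $C>0$. We denote the optimal value by $f^*$.

Wu, Li, and Sun \cite{wu} solve (\ref{eq:smm}) by a semismooth Newton-CG based augmented Lagrangian method. One of their conjugate gradient steps costs $O(pq\max\{|\J_1|,|\alpha|\})$ operations. At a solution, $|\alpha|$ is the rank of $W$ and $|\J_1|$ is the number of \emph{active support matrices}, that is, of samples whose multipliers lie strictly between $0$ and $C$. They also extend adaptive sieving (AS) \cite{yuan} from features to samples, so that only part of the data enters each subproblem. Related techniques discard samples by safe screening \cite{ogawa}, or shrink the feature matrices by selecting row and column subspaces \cite{hsieh,feng}. The conclusion of \cite{wu} proposes to reduce samples and feature dimensions together. We ask how much any such method can gain if it has to return a solution of relative accuracy $\eps$.

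Throughout, the samples have Frobenius norm at most one, $F$ is an upper bound on $f^*$, and $\Gamma:=F/\tau$. The number $\Gamma$ plays the role of an inverse margin. Indeed, if a classifier of unit nuclear norm separates the data with margin $\gamma$ and $\tau\ge1/\gamma$, then one may take $\Gamma=2/\gamma$.

Our first goal is to find the rank that is needed. The exact solution has rank $O(\Gamma^2)$, and this order is attained. Several tools produce a matrix of lower rank with nearly the same margins. Truncating the singular value decomposition (SVD) at rank $k$ changes the margins by at most $\|W\|_*/\sqrt k$. The theorem of Barvinok \cite{barvinok} and Pataki \cite{pataki} preserves $n$ linear constraints on a positive semidefinite matrix with rank $O(\sqrt n)$. Random projections \cite{so} and Frank--Wolfe methods \cite{hazan} give errors of order $\sqrt{\log n/k}$ in their respective normalizations, and the latter give $O(1/k)$ for smooth objectives \cite{hazan,jaggi}. We show that the optimal error in the margins decays like $k^{-3/2}$, up to a logarithmic factor that we also determine.

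Our second goal is to find the number of samples that is needed. For support vector machines, the sparsity of approximate dual solutions is of order $F/\eps$ in the worst case \cite{clarkson,gartner}. This upper bound extends to the SMM, but it grows linearly with $\tau$ when the margin is fixed. Random sampling gives a bound $O(\Gamma^2/\eps^2)$ that does not grow with $\tau$. The extra factor $1/\eps$ reflects the nonsmoothness of the spectral norm, and we show that it can be removed.

The main results are as follows.
\begin{itemize}
\item[1)] For $n\ge6$, $F\ge32$, $\Gamma\ge16$, and $\eps\le1/20$, we construct an SMM on which every $\eps$-accurate primal point has rank at least of order $k_\eps$, and every $\eps$-accurate dual point has at least order $m_\eps$ active support matrices (Theorem \ref{thm:lower}). These are the two quantities in the abstract; see (\ref{eq:km}). The construction chooses $p$, $q$, and $C$. The bounds concern the output only, so they apply to all algorithms.
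\item[2)] Both bounds are optimal up to absolute constants, jointly in $n$, $F$, $\tau$, and $\eps$ (Theorem \ref{thm:upper}). For example, let $\eps$ be fixed, $\tau\ge\Gamma^{1/3}$, and $\Gamma^2\le n\le\exp(\Gamma^4)$. Then the worst-case rank is $\Theta(\Gamma^{2/3}\log^{1/3}n)$, while exact solutions can have rank of order $\Gamma^2$. We also determine the worst-case rank needed to separate data of a given nuclear norm margin (Corollary \ref{cor:margin}).
\item[3)] For support vector machines with margin $\gamma$, the maximum margin classifier of some $O(\gamma^{-2})$ samples classifies all samples correctly \cite{harpeled}. For the SMM with exponentially large $\tau$, order $\Gamma^4$ samples can be necessary (Theorem \ref{thm:quartic}). If subspaces are selected as well, then $O(\Gamma^{4/3}\log^{2/3}\Gamma)$ samples always suffice for the same parameters (Proposition \ref{prop:exact}).
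\end{itemize}

The upper bounds start from an exact solution. They show that the lower bounds cannot be raised, but they are not sieving algorithms. Their proofs belong to the partial coloring method of discrepancy theory \cite{spencer,lovett}; see \cite{pesenti} for regularized potentials, \cite{dadush} for matrix norms, and \cite{friedland} for second-order conditions at a penalized extremum. Treating the large singular values separately follows an idea of Makovoz \cite{makovoz}. Combined with the entrywise approximation bound of \cite{udell}, that idea already gives the exponent $3/2$ when every sample is a coordinate matrix. In the lower bounds we use a classical approximation of the ball by polytopes \cite{kochol}, the simplex example of \cite{clarkson,gartner}, and small perturbations that break ties, as in the lower bound for LPBoost \cite{warmuth}.

Section \ref{sec:prelim} collects the structural properties that we need. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:upper} shows that they are attained. Section \ref{sec:sieving} treats sieving strategies. Three proofs are deferred to the appendices.

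\medskip
\noindent{\bf Notation.} We write $[n]=\{1,\ldots,n\}$ and $t_+=\max\{t,0\}$. Logarithms are natural unless a base is shown. The Frobenius, nuclear, and spectral norms are $\|\cdot\|_\F$, $\|\cdot\|_*$, and $\|\cdot\|_2$. Inner products and distances of matrices refer to the Frobenius norm. We put $\B=\{\Lambda:\|\Lambda\|_2\le\tau\}$ and $\Omega(W)=\frac12\|W\|_\F^2+\tau\|W\|_*$. The conjugate function of $\Omega$ is $\frac12\dist^2(\cdot,\B)$. The vector of ones is $\mathbf 1$, and $\Diag(A,B)$ is the block diagonal matrix with possibly rectangular blocks $A$ and $B$.

\section{The structural properties of the SMM model}\label{sec:prelim}

We always assume that both labels occur and that
\[
\|X_j\|_\F\le1\quad(j\in[n]),\qquad f^*\le F.
\]
The first inequality is a normalization, since replacing $(X_j,\tau,C,W)$ by $(X_j/R,R\tau,R^2C,RW)$ multiplies the objective by $R^2$.

Let $\A^*a=\sum_ja_jy_jX_j$. The dual of (\ref{eq:smm}) is
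\begin{equation}\label{eq:dual}
\mathop{\rm maximize}_{a\in[0,C]^n,\ y^\top a=0}\quad D(a):=\mathbf 1^\top a-\frac12\dist^2(\A^*a,\B).
\end{equation}
This is the dual in \cite[Section 2]{wu} with $a=-\lambda$ and the matrix multiplier eliminated. As recalled there, both problems have solutions and their optimal values agree. Any solutions $(\overline W,\overline b)$ and $\overline a$ satisfy
\begin{equation}\label{eq:kkt}
\A^*\overline a=\overline W+\overline\Lambda,\qquad f^*=\mathbf 1^\top\overline a-\frac12\|\overline W\|_\F^2,
\end{equation}
where $\overline\Lambda$ is the projection of $\A^*\overline a$ onto $\B$. Since $\Omega(\overline W)\le f^*$, it follows that
\begin{equation}\label{eq:basic}
\|\overline W\|_*\le f^*/\tau,\qquad
\|\overline\Lambda\|_\F\le\|\A^*\overline a\|_\F\le\mathbf 1^\top\overline a\le2f^*,\qquad
\rank\overline W\le4\Gamma^2.
\end{equation}
The last inequality holds because $\rank\overline W$ is the number of singular values of $\A^*\overline a$ above $\tau$.

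\begin{definition}[Active support matrix]
Let $a$ be feasible for (\ref{eq:dual}). As in \cite{wu}, the sample $X_j$ is an active support matrix of $a$ if $0<a_j<C$.
\end{definition}

Solvers stop at a positive tolerance, and approximate solutions may be much simpler than exact ones. This leads to the following question. {\bf How low a rank, and how few active support matrices, can be guaranteed at relative accuracy $\eps$?} To state the answer, define for $h>0$
\[
\rho(h,n):=\min\big\{\sqrt n,\ h^{2/3}\log^{1/3}(2+nh^{-4/3})\big\},
\]
and put
\begin{equation}\label{eq:km}
k_\eps:=\min\Big\{\Gamma^2,\ \frac{F}{\tau^2\eps}+\rho\Big(\frac\Gamma\eps,n\Big)\Big\},\qquad
m_\eps:=\min\Big\{n,\ \frac F\eps,\ \frac{\Gamma^2}\eps\Big\}.
\end{equation}

\section{Lower bounds on the rank and on the number of active support matrices}\label{sec:lower}

This section proves the following theorem. We have not tried to optimize its constants.

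\begin{theorem}\label{thm:lower}
Let $n\ge6$, $F\ge32$, $0<\tau\le F/16$, $0<\eps\le1/20$, and $c=10^{-4}$. There is an SMM with $n$ samples of Frobenius norm at most one, $C=8F$, and $F/2\le f^*\le F$, such that:
\begin{itemize}
\item[(a)] every $(W,b)$ with $f(W,b)\le f^*+\eps F$ satisfies $\rank W>c\,k_\eps$;
\item[(b)] every dual feasible $a$ with $D(a)\ge f^*-\eps F$ has more than $c\,m_\eps$ active support matrices.
\end{itemize}
\end{theorem}

\subsection{Reduction to a hard margin problem}

Call a dataset \emph{anchored} if all its negative samples are the zero matrix. To such a dataset we associate the problem
\begin{equation}\label{eq:hard}
\omega:=\min\{\Omega(W):\ \langle W,X_j\rangle\ge2\ \text{for all positive samples }X_j\}.
\end{equation}

\begin{lemma}\label{lem:anchor}
Let the data be anchored, $\omega\le F$, and $C\ge8F$. If $f(W,b)\le2F$, then a positive multiple $\widetilde W$ of $W$ is feasible for (\ref{eq:hard}) and satisfies $\Omega(\widetilde W)\le f(W,b)$. Moreover, $f^*=\omega$, and for every solution $(W,b)$ of (\ref{eq:smm}), the matrix $W$ solves (\ref{eq:hard}) and $b\le-1$.
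\end{lemma}

\begin{proof}
Let $H$ be the sum of the hinge losses at $(W,b)$, so that $H\le1/4$. Adding the losses of a positive sample $X_j$ and of a negative sample gives $\langle W,X_j\rangle\ge2-H$. Hence $\widetilde W=W/(1-H/2)$ is feasible, and
\[
\Omega(\widetilde W)\le(1+2H)\Omega(W)\le\Omega(W)+4FH\le f(W,b)-4FH.
\]
Conversely, $f(W,-1)=\Omega(W)$ for every feasible $W$. Thus $f^*=\omega$, and $H=0$ at every solution. The last assertion follows.
\end{proof}

\subsection{Samples that force a high rank}

A matrix of low rank is far from all multiples of the identity, relative to its trace. The next lemma provides a small family of samples that detects this. Its proof is in Appendix \ref{app:net}.

\begin{lemma}\label{lem:net}
Let $h>0$, and let $d$ be an even integer with $2\le d\le\rho(h,n)/100$. There is a set $\Y$ of at most $n/3$ traceless $d\times d$ matrices of unit Frobenius norm such that
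\begin{equation}\label{eq:detect}
\min_{Y\in\Y}\langle Y,W\rangle\le-\kappa\,|\tr W|\qquad\text{whenever }\rank W\le d/2,
\end{equation}
where $\kappa=\min\{1/(4\sqrt d),\,100/h\}$.
\end{lemma}

We also allow $\Y=\{0\}$, which satisfies (\ref{eq:detect}) with $\kappa=0$ for every even $d$. For $N\ge4\sqrt d$, consider the positive samples
\begin{equation}\label{eq:block1}
\frac2NI_d+\frac12Y,\qquad Y\in\Y.
\end{equation}
Their Frobenius norms are at most one.

\begin{proposition}\label{prop:block1}
For the samples (\ref{eq:block1}), the value $\omega_1$ of (\ref{eq:hard}) is at most $\tau N+N^2/(2d)$. Every feasible $W$ of rank at most $d/2$ satisfies
\begin{equation}\label{eq:excess}
\Omega(W)-\omega_1\ge\frac{N^2}{2d}+\frac{\tau\kappa N^2}4.
\end{equation}
\end{proposition}

\begin{proof}
The matrix $(N/d)I_d$ is feasible, which gives the bound on $\omega_1$. If $W$ is feasible and has rank at most $d/2$, then (\ref{eq:detect}) gives $\frac2N\tr W-\frac\kappa2|\tr W|\ge2$. Hence $\tr W\ge N$, and then $\tr W\ge N+\kappa N^2/4$. Now use $\|W\|_*\ge\tr W$ and $\frac12\|W\|_\F^2\ge\|W\|_*^2/d\ge N^2/d$.
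\end{proof}

For $\Y=\{0\}$, the unique solution of (\ref{eq:hard}) is $(N/d)I_d$. Taking $d$ of order $N^2$ and $N$ of order $\Gamma$ shows that the rank bound in (\ref{eq:basic}) has the right order.

\subsection{Samples that force many active support matrices}

Let $e_0,\ldots,e_{2m}$ be the unit row vectors in $\R^{1\times(2m+1)}$, and let $M>0$ solve $\tau M+M^2/2=F/2$. Under the assumptions of Theorem \ref{thm:lower},
\begin{equation}\label{eq:M}
M\ge\min\{\Gamma/4,\sqrt{F/2}\}\ge4.
\end{equation}
Consider the positive samples
\begin{equation}\label{eq:block2}
\frac2Me_0+\frac12\Big(e_j-\frac1{2m}\sum_{i=1}^{2m}e_i\Big),\qquad j\in[2m],
\end{equation}
whose norms are at most one. The average of the constraints in (\ref{eq:hard}) reads $\langle W,e_0\rangle\ge M$, and $Me_0$ is feasible. Hence the value of (\ref{eq:hard}) is $\omega_2=F/2$.

\begin{proposition}\label{prop:block2}
Let $F$, $\tau$, and $\eps$ be as in Theorem \ref{thm:lower}. Let $a\in\R^{2m}$ be nonnegative, and let $G$ be the combination of the samples (\ref{eq:block2}) with coefficients $a$. Suppose that
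\[
D_2(a):=2\cdot\mathbf 1^\top a-\frac12\dist^2(G,\B)\ge\omega_2-\eps F.
\]
Then $\mathbf 1^\top a\le4F$, and $a$ has more than $\min\{m,\ cF/\eps,\ c\,\Gamma^2/\eps\}$ nonzero entries.
\end{proposition}

\begin{proof}
Put $A=\mathbf 1^\top a$ and $g=\|G\|_\F$. Then $D_2(a)=2A-\frac12(g-\tau)_+^2>0$, so $a\ne0$. The first coordinate of $G$ gives $2A\le Mg$. If $g>2\tau$, then $Mg>g^2/8$. In all cases $g\le\max\{2\tau,8M\}$, and therefore $A\le\max\{\tau M,4M^2\}\le4F$.

Suppose that $a$ has $s\le\min\{m,cF/\eps,c\Gamma^2/\eps\}$ nonzero entries. Then $\|a\|^2\ge A^2/s$, and
\[
g^2=\frac{4A^2}{M^2}+\frac14\Big(\|a\|^2-\frac{A^2}{2m}\Big)\ge\frac{4A^2}{M^2}(1+x),\qquad x:=\frac{M^2}{32s}.
\]
With $M'=M/\sqrt{1+x}$, we obtain
\[
D_2(a)\le M'g-\frac12(g-\tau)_+^2\le\tau M'+\frac{M'^2}2\le\frac{F}{2\sqrt{1+x}}\le\frac F2-\frac F8\min\{x,1\}.
\]
By (\ref{eq:M}), $x\ge\min\{F,\Gamma^2\}/(512s)\ge\eps/(512c)>8\eps$. Since also $1>8\eps$, this contradicts the assumption on $D_2(a)$.
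\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $k=\lfloor ck_\eps\rfloor$ and $m=\lceil cm_\eps\rceil$, and assume first that $k\ge1$. Put $d=2k$ and
\[
N=\min\{\Gamma/4,\ \sqrt{Fd/2}\}.
\]
Since $d\le\Gamma^2/256$ and $F\ge32$, we have $N\ge4\sqrt d$. If $F/(\tau^2\eps)\ge\rho(\Gamma/\eps,n)$, take $\Y=\{0\}$. Otherwise $d\le4c\rho(\Gamma/\eps,n)$, and we take $\Y$ from Lemma \ref{lem:net} with $h=\Gamma/\eps$. Proposition \ref{prop:block1} gives $\omega_1\le F/2$.

We claim that the right-hand side of (\ref{eq:excess}) exceeds $\eps F$. If $N=\sqrt{Fd/2}$, its first term is $F/4$. Now let $N=\Gamma/4$. If $\Y=\{0\}$, then $d\le4cF/(\tau^2\eps)$, and the first term is $F^2/(32\tau^2d)>\eps F$. Otherwise the second term is
\[
\frac{F\Gamma\kappa}{64}=F\min\Big\{\frac{\Gamma}{256\sqrt d},\frac{100\eps}{64}\Big\}\ge F\min\Big\{\frac1{16},\frac{100\eps}{64}\Big\}>\eps F.
\]

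Take as positive samples the matrices $\Diag(X,0)$ with $X$ in (\ref{eq:block1}) and $\Diag(0,X)$ with $X$ in (\ref{eq:block2}). There are at most $n/3+2cn+2\le n-1$ of them. Complete the dataset with negative samples equal to zero. For the diagonal blocks $W_1,W_2$ of any matrix $W$, we have $\Omega(W)\ge\Omega(W_1)+\Omega(W_2)$, with equality if $W$ is block diagonal. Lemma \ref{lem:anchor} therefore gives $f^*=\omega_1+\omega_2\in[F/2,F]$.

To prove (a), let $\widetilde W$ be as in Lemma \ref{lem:anchor}. Both of its diagonal blocks are feasible for their own problems, so $\Omega(\widetilde W_1)\le\omega_1+\eps F$. By the claim, $\rank W\ge\rank\widetilde W_1\ge k+1>ck_\eps$.

To prove (b), let $a^1$ and $a^2$ be the multipliers of the two groups of positive samples. Since $y^\top a=0$ and $\A^*a$ is block diagonal, $D(a)=D_1(a^1)+D_2(a^2)$, where $D_1$ is defined like $D_2$ for the samples (\ref{eq:block1}). The Fenchel--Young inequality gives $D_1(a^1)\le\omega_1$, so $D_2(a^2)\ge\omega_2-\eps F$. By Proposition \ref{prop:block2}, $a^2$ has more than $cm_\eps$ nonzero entries, and each is at most $4F<C$.

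If $k=0$, omit the first block. The proof of (b) is unchanged, and (a) holds because $\widetilde W\ne0$. \qed

\begin{remark}
Consider an outer iteration of \cite[Algorithm 1]{wu} whose subproblem is solved exactly. In the notation of that paper, the new matrix $U$ has rank $|\alpha|$, and the new multiplier $-\lambda$ is dual feasible with $|\J_1|$ active support matrices. On the above instance, if $(U,b)$ and $-\lambda$ have objective errors at most $\eps F$, then $|\alpha|>ck_\eps$ and $|\J_1|>cm_\eps$. This holds for all penalty parameters and starting points.
\end{remark}

\section{Attaining the lower bounds}\label{sec:upper}

We now show that no instance is harder, up to constant factors, than that of Theorem \ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Consider any SMM with samples of Frobenius norm at most one and $f^*\le F$. Let $0<\eps\le1$.
\begin{itemize}
\item[(a)] There is $(W,b)$ with $f(W,b)\le(1+\eps)f^*$ and $\rank W\le16k_\eps+4$.
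\item[(b)] There is a dual feasible $a$ with $D(a)\ge(1-\eps)f^*$ and $\mathbf 1^\top a\le2F$ that has at most $288m_\eps+6$ active support matrices.
\end{itemize}
\end{theorem}

In both parts we maximize a squared norm minus a penalty for the error. The second-order necessary condition then forces the maximizer onto a face of small dimension.

\subsection{Reducing the rank}

\begin{proposition}\label{prop:rank}
Let $W\in\R^{p\times q}$ and $N=\|W\|_*$. Let $t\ge1$ be an integer, and let $S\subseteq[n]$ with $|S|\le t^2$. There is a matrix $W'$ with
\[
\rank W'\le4t,\qquad\|W'\|_*=N,\qquad\|W'\|_\F^2\le\|W\|_\F^2+N^2/t,
\]
such that $\langle W'-W,X_j\rangle=0$ for $j\in S$ and
\[
|\langle W'-W,X_j\rangle|\le\Delta:=\frac{N\sqrt{\log(2+2n/t^2)}}{t^{3/2}}\qquad\text{for all }j\in[n].
\]
\end{proposition}

\begin{proof}
We may assume that $\rank W>t$. Put $\lambda=N/t$. Split the compact SVD of $W$ as $W=W_0+UZ_0V^\top$, where $W_0$ collects the singular values above $\lambda$ and the diagonal matrix $Z_0$ collects the others. Let $B_j$ be the symmetric part of $U^\top X_jV$, so that $\|B_j\|_\F\le1$. For symmetric $Z$, put $\xi_j(Z)=\langle B_j,Z-Z_0\rangle$. The set
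\[
K=\{Z:\ 0\preceq Z\preceq\lambda I,\ \ \tr Z=\tr Z_0,\ \ \xi_j(Z)=0\ (j\in S),\ \ |\xi_j(Z)|\le\Delta\ (j\in[n])\}
\]
is compact and contains $Z_0$. Define
\[
\ell=\log(2+2n/t^2),\qquad\mu=\frac{N^2}{t\ell},\qquad\theta=\frac{2\sqrt{t^3\ell}}N,\qquad
\Psi(Z)=\log\Big(\frac1n\sum_{j=1}^n\cosh(\theta\xi_j(Z))\Big).
\]
Then $\mu\theta^2=4t^2$ and $\theta\Delta=2\ell$. Let $Z$ maximize $\|Z\|_\F^2-\mu\Psi(Z)$ over $K$, and set $W'=W_0+UZV^\top$. Since $\|Z\|_\F^2\le\lambda\tr Z\le N^2/t$, all assertions except the rank bound follow from $Z\in K$.

Comparison with $Z_0$, where $\Psi$ vanishes, gives $\mu\Psi(Z)\le N^2/t$. Thus $\Psi(Z)\le\ell$. For $T=\{j:|\xi_j(Z)|=\Delta\}$, this implies $|T|e^{2\ell}/2\le ne^\ell$, and hence $|T|\le2ne^{-\ell}\le t^2$.

Let $\mathcal E$ be the span of the eigenvectors of $Z$ with eigenvalues in $(0,\lambda)$, and let $u=\dim\mathcal E$. Let $L$ be the space of traceless symmetric matrices $H$ with range in $\mathcal E$ and $\langle B_j,H\rangle=0$ for $j\in S\cup T$. Then
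\[
\dim L\ge u(u+1)/2-1-2t^2.
\]
For $H\in L$, the matrix $Z+sH$ lies in $K$ whenever $|s|$ is small. The second-order necessary condition gives
\[
2\|H\|_\F^2\le\mu\nabla^2\Psi(Z)[H,H]\le\mu\theta^2\sum_{j=1}^n\pi_j\langle B_j,H\rangle^2,\qquad
\pi_j=\frac{\cosh(\theta\xi_j(Z))}{\sum_i\cosh(\theta\xi_i(Z))}.
\]
Sum this over an orthonormal basis of $L$. Since $\|B_j\|_\F\le1$ and $\sum_j\pi_j=1$, we get $2\dim L\le4t^2$. Hence $u(u+1)\le8t^2+2$, so $u\le3t$. Every other nonzero singular value of $W'$ is at least $\lambda$, and there are at most $N/\lambda=t$ of these. Thus $\rank W'\le4t$.
\end{proof}

We shall use the following consequence: for any $h>0$,
\begin{equation}\label{eq:rho}
\text{if }t\ge4\rho(h,n),\text{ then $W'$ can be chosen with }\ \max_j|\langle W'-W,X_j\rangle|\le\frac N{8h}.
\end{equation}
Indeed, if $\rho(h,n)=\sqrt n$, enlarge $S$ to $[n]$. Otherwise $t^2\ge2h^{4/3}$ and $t^3\ge64h^2\log(2+nh^{-4/3})$, which give $\Delta\le N/(8h)$.

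\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
If $k_\eps=\Gamma^2$, take the exact solution and use (\ref{eq:basic}). Otherwise apply Proposition \ref{prop:rank} to $\overline W$ with
\[
t=\big\lceil\max\{F/(\tau^2\eps),\ 4\rho(\Gamma/\eps,n)\}\big\rceil.
\]
Then $\rank W'\le16k_\eps+4$. By (\ref{eq:basic}) and (\ref{eq:rho}), the margins change by at most $\delta=\eps/8$, and $\Omega(W')\le\Omega(\overline W)+\eps f^*/2$. Put $(W,b)=(W',\overline b)/(1-\delta)$. For each $j$,
\[
1-y_j(\langle W,X_j\rangle+b)\le\frac{1-y_j(\langle\overline W,X_j\rangle+\overline b)}{1-\delta}.
\]
Consequently $f(W,b)\le(1+\eps/2)f^*/(1-\delta)^2\le(1+\eps)f^*$.
\end{proof}

\begin{remark}
Sample sparsity lowers the rank further. The AS strategy of \cite{wu} retains the set
$\I^*=\{j:y_j(\langle\overline W,X_j\rangle+\overline b)\le1+\widehat\eps\}$. Let $\widehat\eps>0$, and take $S=\I^*$ and $h=\Gamma/\widehat\eps$ in (\ref{eq:rho}). Then $(W',\overline b)$ has the same hinge losses and nuclear norm as $(\overline W,\overline b)$. Relative accuracy $\eps$ is therefore attained with rank
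$O\big(1+\sqrt{|\I^*|}+\rho(\Gamma/\widehat\eps,n)+F/(\tau^2\eps)\big)$.
\end{remark}

The same arguments settle the trade-off between rank and margin. We say that the data have \emph{nuclear norm margin} $\gamma$ if some $(W,b)$ with $\|W\|_*\le1$ satisfies $y_j(\langle W,X_j\rangle+b)\ge\gamma$ for all $j$.

\begin{corollary}\label{cor:margin}
Let $n\ge2$, $0<\gamma\le1/4$, and $r=\min\{\gamma^{-2},\rho(1/\gamma,n)\}$. If $n$ samples of Frobenius norm at most one have nuclear norm margin $\gamma$, then margin $\gamma/2$ is attained by a matrix of rank at most $16r+4$. For some such data, every strictly separating classifier has rank greater than $10^{-4}r$.
\end{corollary}

\begin{proof}
If $r=\gamma^{-2}$, truncate the SVD at rank $k=\lceil4/\gamma^2\rceil$. The discarded part has Frobenius norm at most $1/\sqrt k\le\gamma/2$. Otherwise use (\ref{eq:rho}) with $h=1/\gamma$.

For the lower bound, let $k=\lfloor10^{-4}r\rfloor$. The case $k=0$ is trivial, since $W=0$ does not separate. Otherwise take the anchored data (\ref{eq:block1}) with $d=2k$ and $N=h=1/\gamma$, padded with negative samples. The classifier $(I_d/d,-\gamma)$ has margin $\gamma$. A strictly separating $(W,b)$ has $b<0$, so $\langle W,X\rangle>0$ for all positive samples $X$. If $\rank W\le k$, then (\ref{eq:detect}) gives $2\gamma\tr W>\frac\kappa2|\tr W|$. This is impossible, because $\sqrt d\le1/(16\gamma)$ implies $\kappa\ge4\gamma$.
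\end{proof}

\subsection{Reducing the number of active support matrices}

The next proposition rounds the multipliers. It controls the error in the Frobenius norm and, on one prescribed block, in the spectral norm.

\begin{proposition}\label{prop:round}
Let $a^0$ be dual feasible with $s=\mathbf 1^\top a^0>0$. Let $m>0$ and $\Delta>0$, and let $U\in\R^{p\times d}$ and $V\in\R^{q\times d}$ have orthonormal columns, where $d\ge0$. There is a dual feasible $a$ with $\mathbf 1^\top a=s$ such that $E=\A^*(a-a^0)$ satisfies
\[
\langle\overline W,E\rangle=0,\qquad\|E\|_\F^2\le\frac{2s^2}m,\qquad\|U^\top EV\|_2\le\Delta,
\]
and $a$ has at most $m+6+8ds^2/(m\Delta^2)$ active support matrices.
\end{proposition}

\begin{proof}
Put $u=\min\{C,s/m\}$ and $Q=\{j:a^0_j\le u\}$. Let $K$ consist of the vectors $a$ with $a_j=a_j^0$ for $j\notin Q$, with $0\le a_j\le u$ for $j\in Q$, and with
\[
\mathbf 1^\top a=s,\qquad y^\top a=0,\qquad\langle\overline W,E\rangle=0,\qquad\|U^\top EV\|_2\le\Delta.
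\]
This set is compact and contains $a^0$. Let $a$ maximize $\sum_{j\in Q}a_j^2-\frac12\|E\|_\F^2$ over $K$. Comparison with $a^0$ gives $\frac12\|E\|_\F^2\le us\le s^2/m$. In particular, the number $r$ of singular values of $U^\top EV$ equal to $\Delta$ is at most $2s^2/(m\Delta^2)$.

Let $J=\{j\in Q:0<a_j<u\}$. Let $L$ be the space of vectors $z$ supported on $J$ that satisfy two conditions. First, $\mathbf 1^\top z=y^\top z=\langle\overline W,\A^*z\rangle=0$. Second, $H=U^\top(\A^*z)V$ annihilates the $r$ right singular vectors belonging to $\Delta$, and $H^\top$ annihilates the $r$ left ones. Then $\dim L\ge|J|-3-2dr$.

A small step along $\pm z$, with $z\in L$, leaves those $r$ singular values unchanged and keeps the others below $\Delta$. It therefore stays in $K$, and maximality gives $\|z\|^2\le\frac12\|\A^*z\|_\F^2$. Summing over an orthonormal basis of $L$, we obtain
\[
\dim L\le\frac12\sum_{j\in J}\|X_j\|_\F^2\le\frac{|J|}2.
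\]
Hence $|J|\le6+4dr$. An active support matrix outside $J$ has $u\le a_j<C$. If there is one, then $u=s/m$, so there are at most $m$ of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
If $m_\eps=n$, take $\overline a$. If $m_\eps=F/\eps$, apply Proposition \ref{prop:round} with $a^0=\overline a$, $d=0$, and $m=4F/\eps$. By (\ref{eq:kkt}),
\[
\dist^2(\A^*a,\B)\le\|\overline W+E\|_\F^2=\|\overline W\|_\F^2+\|E\|_\F^2.
\]
Thus $D(a)\ge f^*-s^2/m\ge(1-\eps)f^*$ by (\ref{eq:basic}), and there are at most $4F/\eps+6$ active support matrices.

It remains to treat $m_\eps=\Gamma^2/\eps$. Let the columns of $U$ and $V$ be the singular vectors of $\overline\Lambda$ for the singular values above $\tau/2$. By (\ref{eq:basic}), $d\le16\Gamma^2$. Put $\delta=\eps/2$ and apply Proposition \ref{prop:round} with
\[
a^0=(1-\delta)\overline a,\qquad m=128\Gamma^2/\delta,\qquad\Delta=\delta\tau/2.
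\]
Since $s\le2F$, we have $s^2/m\le\delta\tau^2/32$. Hence $\|E\|_\F\le\tau\sqrt\delta/4$, and the number of active support matrices is at most $144\Gamma^2/\delta+6=288m_\eps+6$.

Partition $(1-\delta)\overline\Lambda+E$ according to the ranges of $U$ and $V$ and their orthogonal complements. Its spectral norm is at most that of the matrix of block norms, and so at most the largest eigenvalue of
\[
\tau\begin{pmatrix}1-\delta/2&\sqrt\delta/4\\ \sqrt\delta/4&3/4\end{pmatrix}.
\]
This eigenvalue is at most $\tau$, because $\frac\delta2\cdot\frac14\ge\frac\delta{16}$. Since $\A^*a=(1-\delta)\overline W+\big((1-\delta)\overline\Lambda+E\big)$, we conclude that $\dist(\A^*a,\B)\le\|\overline W\|_\F$. Therefore $D(a)\ge f^*-\delta\,\mathbf 1^\top\overline a\ge(1-\eps)f^*$.
\end{proof}

\section{Consequences for sieving strategies}\label{sec:sieving}

Let $\I\subseteq[n]$, and let $U$ and $V$ have orthonormal columns. The corresponding \emph{reduced problem} is
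\begin{equation}\label{eq:reduced}
\mathop{\rm minimize}_{Z,b}\quad\Omega(Z)+C\sum_{j\in\I}\big(1-y_j(\langle Z,U^\top X_jV\rangle+b)\big)_+.
\end{equation}
A point $(Z,b)$ represents the classifier $(UZV^\top,b)$. The AS strategy of \cite{wu} uses identity matrices for $U$ and $V$, while subspace selection uses $\I=[n]$.

\subsection{Sieving samples and subspaces simultaneously}

\begin{definition}[Certificate]
Problem (\ref{eq:reduced}) \emph{carries an $\eps$-certificate} if there are $(Z,b)$ and a dual feasible $a$ supported on $\I$ with $f(UZV^\top,b)-D(a)\le\eps f^*$.
\end{definition}

Suppose that a strategy takes a primal-dual pair from its current reduced problem and stops when the relative duality gap in the full model is at most $\eps$. Then it can stop only at a problem that carries an $\eps$-certificate. Conversely, a certificate has gap at most $\eps f^*$ in (\ref{eq:reduced}) too, because dropping samples cannot raise the primal objective and compressing them cannot lower the dual objective.

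\begin{corollary}\label{cor:certificate}
For $0<\eps\le1$, every SMM as in Theorem \ref{thm:upper} has a reduced problem that carries an $\eps$-certificate, with at most $576m_\eps+6+2F/C$ samples and feature matrices of order at most $32k_\eps+4$. On the instance of Theorem \ref{thm:lower}, where $F/C=1/8$, every such problem has more than $cm_\eps$ samples, and its feature matrices have more than $ck_\eps$ rows and columns.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} with $\eps/2$, noting that $k_{\eps/2}\le2k_\eps$ and $m_{\eps/2}\le2m_\eps$. Take $U$ and $V$ from the compact SVD of $W$, and let $\I$ be the support of $a$. At most $2F/C$ entries of $a$ equal $C$. The second assertion follows from Theorem \ref{thm:lower} and weak duality.
\end{proof}

A certificate is an inexact solution of the reduced problem. The next proposition concerns exact solutions, and its proof is in Appendix \ref{app:exact}.

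\begin{proposition}\label{prop:exact}
Under the assumptions of Theorem \ref{thm:upper}, there is a reduced problem with $k\times k$ feature matrices, $k\le16k_\eps+4$, and at most $k^2+4+4F/C$ samples, all of whose solutions satisfy $f(UZV^\top,b)\le(1+\eps)f^*$.
\end{proposition}

\subsection{Sieving samples alone}

Theorem \ref{thm:upper}(b) might suggest that a good classifier can be obtained by solving the SMM on $O(\Gamma^2)$ well-chosen samples. This is false for exact solutions, whatever rule selects the samples. The proof of the following theorem is in Appendix \ref{app:quartic}.

\begin{theorem}\label{thm:quartic}
Let $d\ge4$ be a power of two, $n=d(d+1)/2+1$, and $\Gamma=7\sqrt d$, so that $n>\Gamma^4/4802$. There are $n$ samples in $\R^{(d+1)\times(d+1)}$ of Frobenius norm at most one with the following property. Let $\tau\ge75\sqrt d\cdot100^{n-2}$, $F=\Gamma\tau$, and $C\ge8F$. Then $f^*\le F$, and the solutions of (\ref{eq:smm}) have zero hinge loss. However, for every proper subset $\I$ of the samples, every solution $(W,b)$ of the SMM on $\I$ satisfies $y_j(\langle W,X_j\rangle+b)\le0$ for some $j\notin\I$.
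\end{theorem}

\begin{remark}
\begin{itemize}
\item[(a)] Consider any dataset with the parameters $n$, $F$, $\tau$, and $C$ of Theorem \ref{thm:quartic}. Proposition \ref{prop:exact} with $\eps=1$ gives a reduced problem with $O(\Gamma^{4/3}\log^{2/3}\Gamma)$ samples. Its solutions have total hinge loss at most $2F/C\le1/4$ on the full dataset, so they classify all samples correctly. In this regime, selecting subspaces lowers the worst-case number of samples from $n$ to $O(n^{1/3}\log^{2/3}n)$.
\item[(b)] Theorem \ref{thm:quartic} uses exact solutions and an exponentially large $\tau$, which brings the model close to the pure nuclear norm classifier. We do not claim that the exponents $4$ and $4/3$ are optimal.
\end{itemize}
\end{remark}

\section{Conclusion}

For samples bounded in the Frobenius norm, and in the parameter range of Theorem \ref{thm:lower}, we have determined up to absolute constants the worst-case rank and the worst-case number of active support matrices of approximate SMM solutions. These quantities limit every combination of adaptive sieving and subspace selection. We have also shown that, for very large $\tau$ and exact subproblem solutions, such a combination can need far fewer samples in the worst case than sample sieving alone. It remains open whether a practical strategy can find reduced problems of the optimal size without first solving the full model. The number of samples that exact sample sieving needs for moderate $\tau$ is also open.

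\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lem:net}}\label{app:net}

Put $x=nh^{-4/3}$ and $\ell=\log(2+x)$. We have $\max\{1,x\ell^{-2/3}\}\ge\frac12\sqrt{2+x}$. This is clear for $x\le2$, and for $x\ge2$ it follows from $\ell^{2/3}\le\sqrt{2+x}$. The assumption on $d$ therefore gives
\[
\frac n{3d^2}\ge\frac{10^4}3\max\{1,x\ell^{-2/3}\}\ge5\sqrt{2+x}.
\]
Hence $s_0=\lfloor\log_5(n/(3d^2))\rfloor$ satisfies $s_0\ge1$ and $s_0\ge\ell/(2\log5)\ge\ell/4$. Let $s=\min\{s_0,d^2-1\}$.

Split the space of traceless $d\times d$ matrices into $\lceil(d^2-1)/s\rceil$ mutually orthogonal subspaces of dimension at most $s$. Their number is at most $\min\{d^2,2d^2/s\}$. On the unit sphere of each subspace, choose a maximal set of points at mutual distance greater than $1/2$. By comparison of volumes it has at most $5^s$ points, and by maximality it is a $1/2$-net. Let $\Y$ be the union of these sets. Then $|\Y|\le d^25^s\le n/3$.

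Any traceless $H$ has a projection of norm at least $\|H\|_\F\sqrt{s/2}/d$ onto one of the subspaces. Unit vectors at distance at most $1/2$ have inner product at least $7/8$. Thus
\[
\min_{Y\in\Y}\langle Y,H\rangle\le-\frac{\sqrt s}{2d}\|H\|_\F.
\]
Let $\rank W\le d/2$ and $H=W-(\tr W/d)I_d$. Since $\|W\|_\F^2\ge2\|W\|_*^2/d\ge2(\tr W)^2/d$, we have $\|H\|_\F\ge|\tr W|/\sqrt d$. Also $\langle Y,W\rangle=\langle Y,H\rangle$ for $Y\in\Y$. So (\ref{eq:detect}) holds with $\sqrt s/(2d^{3/2})$ in place of $\kappa$.

If $s=d^2-1$, this number is at least $1/(4\sqrt d)$. If $s=s_0$, then $d^{3/2}\le10^{-3}h\sqrt\ell$ shows that it is at least $250/h$. In both cases it is at least $\kappa$. \qed

\section{Proof of Proposition \ref{prop:exact}}\label{app:exact}

Let $W$ be as in Theorem \ref{thm:upper}(a), let $k$ be its rank, and take $U$ and $V$ from its compact SVD. Denote by (P) the problem (\ref{eq:reduced}) with $\I=[n]$. It is an SMM whose objective is $f(UZV^\top,b)$ and whose optimal value is at most $(1+\eps)f^*\le2F$. It suffices to find a small set $\I$ for which (\ref{eq:reduced}) has the same solutions as (P).

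Take a dual solution of (P). Consider the polytope of all $a\in[0,C]^n$ that share with it the values of $\mathbf 1^\top a$, $y^\top a$, and $U^\top(\A^*a)V$. Every point of this polytope is a dual solution of (P). A vertex $a$ has at most $k^2+2$ entries in $(0,C)$. By (\ref{eq:basic}) applied to (P), it has at most $4F/C$ entries equal to $C$. Let $\I$ be its support.

By weak duality, the reduced problem on $\I$, or on any larger set, has the same optimal value as (P). Hence it is solved by every solution of (P), and the omitted samples have zero loss at these solutions. Strong convexity of $\Omega$ makes the optimal $Z$ unique and common to all these problems.

It remains to control the intercept. The optimal intercepts of (P) form a compact interval $[b_-,b_+]$, since both labels occur. Suppose that the reduced problem has an optimal intercept above $b_+$. Then the total loss of the omitted samples is positive immediately to the right of $b_+$. Hence one of them has positive loss for all $b>b_+$, and we add it to $\I$. We treat $b_-$ in the same way. After at most two additions, the two solution sets coincide. \qed

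\section{Proof of Theorem \ref{thm:quartic}}\label{app:quartic}

Write $d=2^r$ and index the unit vectors of $\R^d$ by $x\in\mathbb F_2^r$. For $u,v\in\mathbb F_2^r$ with $u\cdot v=0$, the map $e_x\mapsto(-1)^{v\cdot x}e_{x+u}$ is a symmetric orthogonal matrix. These $d(d+1)/2$ real Pauli matrices are pairwise orthogonal in the trace inner product, and one of them is $I_d$. Denote the others by $P_1,\ldots,P_M$, where $M=n-2$.

Let $\eta=1/100$. The dataset consists of one negative sample equal to zero and the positive samples
\[
X_0=\frac1{3\sqrt d}\Diag\Big(I_d-\sum_{i=1}^M\eta^iP_i,\ 0\Big),\qquad
X_j=\frac1{3\sqrt d}\Diag(I_d+P_j,\ 4),\quad j\in[M].
\]
Their squared Frobenius norms are at most $(2d+16)/(9d)\le1$.

Write $W=6\sqrt d\,\widehat W$. Let $Z\in\R^{d\times d}$ and $t\in\R$ be the diagonal blocks of $\widehat W$, and put $z_j=\langle P_j,Z\rangle$. Then $|z_j|\le\|Z\|_*$ and $\|Z\|_*+|t|\le\|\widehat W\|_*$. The constraints of (\ref{eq:hard}) become
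\begin{equation}\label{eq:constraints}
\tfrac12\langle W,X_0\rangle=\tr Z-\sum_{i=1}^M\eta^iz_i\ge1,\qquad
\tfrac12\langle W,X_j\rangle=\tr Z+z_j+4t\ge1\quad(j\in[M]).
\end{equation}
The matrix $\widehat W=\Diag(I_d/d,0)$ satisfies all of them. Hence $\omega\le6\sqrt d\,\tau+18\le F$, and Lemma \ref{lem:anchor} and its proof give the assertions about the full problem.

Let $\I$ be a proper subset of the samples, and let $(W,b)$ solve the SMM on $\I$. If $\I$ does not contain both labels, then the optimal value is zero and $W=0$. The resulting constant classifier fails on an omitted sample.

Otherwise Lemma \ref{lem:anchor} applies. Thus $b\le-1$, and $W$ minimizes $\Omega$ subject to the constraints in (\ref{eq:constraints}) that belong to $\I$. It suffices to find an omitted positive sample with $\frac12\langle W,X_j\rangle\le\frac12$. If $\widehat W'$ satisfies the constraints in $\I$ and $\|\widehat W'\|_*\le1$, comparison of the objective values gives
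\begin{equation}\label{eq:compare}
\|Z\|_*+|t|\le\|\widehat W'\|_*+\frac{3\sqrt d}\tau\le\|\widehat W'\|_*+0.04\,\eta^M.
\end{equation}

\emph{Case 1: $X_0$ is omitted.} Taking $\widehat W'=\Diag(0,1/4)$ in (\ref{eq:compare}) gives $\|Z\|_*\le0.26$. Hence $\frac12\langle W,X_0\rangle\le1.02\cdot0.26<\frac12$.

\emph{Case 2: $X_0$ is kept.} Let $j\in[M]$ be the smallest omitted index, and put $\delta=\eta^j/(1+\eta^j)$. The matrix
\[
\widehat W'=\Diag\big((1-\delta)(I_d-P_j)/d,\ \delta/4\big)
\]
satisfies all constraints in (\ref{eq:constraints}) except the $j$th. It is positive semidefinite, so $\|\widehat W'\|_*=1-3\delta/4\le1-0.74\eta^j$. By (\ref{eq:compare}),
\begin{equation}\label{eq:nuclear}
\|Z\|_*+|t|\le1-0.7\eta^j.
\end{equation}
In particular, $\tr Z\le1$ and $|z_i|\le1$ for all $i$. For $1\le i<j$, the $i$th constraint is present and gives $z_i\ge-4|t|$. The constraint of $X_0$ now yields
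\[
\|Z\|_*\ge\tr Z\ge1+\sum_{i=1}^M\eta^iz_i\ge1-0.05|t|+\eta^jz_j-0.02\eta^j.
\]
Together with (\ref{eq:nuclear}), this gives $\eta^j(z_j+0.68)+0.95|t|\le0$. Since $\eta^j\le0.01$, it follows that $z_j+4t\le-0.68$. Therefore $\frac12\langle W,X_j\rangle\le0.32<\frac12$. \qed

\end{document}
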